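# The exact price of unknown Gaussian correlation for permutation-invariant multiple tests with high thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple testing procedures that learn from the data how many hypotheses can be true are usually justified only under independence. Hemerik (2025) showed that reflecting the test statistics gives bounds that survive dependence, but with only 50% confidence. We prove a general principle behind this, for one-sided tests whose null statistics are jointly normal with known variances. Take any procedure that rejects the z-scores above a permutation-invariant, data-dependent threshold. Suppose it controls the familywise error rate (FWER) when the null statistics are independent and the others are arbitrary constants. Fix $\alpha\le 1/2$ and any $z$ above the single-test critical value $z_\alpha$. Keep the threshold above a constant floor, maximize it over perturbations of each z-score by at most $z$, and add $z$. The resulting procedure controls the FWER at level $\alpha$ under every correlation matrix, in every dimension. For monotone procedures the adjustment amounts to subtracting $z$ from each z-score. No shift below $z_\alpha$ works for all procedures. The floor is large, but depends on neither the dimension nor the correlations. The proof shows that a Gaussian vector with large extremes contains a near copy of an independent sample. There are analogous results for the $k$-FWER and for simultaneous false discovery proportion bounds, starting from validity for independent blocks of identical statistics. For simultaneous bounds with $m$ hypotheses the sharp shift is $(1+o(1))\sqrt{\log\log m}$.

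*Keywords:* adaptive procedure, dependence, equivalence testing, false discovery proportion, familywise error rate, Gaussian isoperimetry.

## 1 Introduction

A multiplicity correction only has to protect the true hypotheses. In noninferiority and equivalence studies with many endpoints, few hypotheses are expected to be true, so correcting for all of them is wasteful. The data can reveal this. If there were many independent null z-scores, some would be very negative and many would be near zero. When such values are missing, the rejection threshold can be lowered.

This argument seems to rely heavily on independence, since correlated null statistics can move upwards together and vacate the region in which we look for them. Hemerik (2025) found one version of it that needs no independence. If the null statistics are jointly symmetric about their means, then with probability at least $1/2$ the number of false positives above a fixed $t$ is at most the number of statistics below $-t$.

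This raises three questions. Can such inference be had at conventional confidence levels? Which other uses of the data survive unknown correlation? What is the lowest threshold that the data can justify? We answer them for jointly normal statistics and high thresholds.

### 1.1 Existing multiple testing approaches

Validity under dependence has mostly been studied one procedure at a time. The methods of Hochberg (1988) and Hommel (1988) remain valid under certain forms of positive dependence (Sarkar, 1998). Plug-in Bonferroni procedures are justified under independence or weak dependence (Finner and Gontscharuk, 2009). Ellis, Pecanka and Goeman (2018) discard large p-values before correcting. They prove validity under independence and show that negative correlation can destroy it. Gaussian correlation can also invalidate the Benjamini–Hochberg procedure (Dobriban, 2026; Lei, 2026), and it can make mirror thresholds fail badly (Zhang, 2026).

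For some two-sided tests, independence is the least favourable Gaussian correlation (Šidák, 1967; Jin, Ke and Wang, 2026; Ramdas, 2026). These comparisons concern symmetric convex sets, and do not apply to general adaptive one-sided procedures. Clarke and Hall (2009) prove asymptotic robustness of standard procedures for light-tailed linear processes. Arlot, Blanchard and Roquain (2010) use Gaussian concentration to handle unknown correlation, by resampling replicated observations.

Hemerik, Solari and Goeman (2024) obtain simultaneous 50% bounds for the false discovery proportion (FDP) from symmetry and a prespecified family of envelopes. The FDP controlling method of Hemerik (2025) needs no such family. Its finite-sample guarantee is also at the 50% level, and assumes that the null statistics are independent of the others.

Optimal FWER procedures are known for maximin criteria within a monotone class (Lehmann, Romano and Shaffer, 2005), and as solutions of linear programs when the joint distributions are specified (Rosset et al., 2018).

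### 1.2 Contributions

Throughout, the null statistics are jointly normal with unit variances and nonpositive means, and procedures use a permutation-invariant threshold.

The main result is a transfer theorem (Theorem 4.3). Every such procedure that controls the FWER under independence becomes valid at level $\alpha\le1/2$ under all correlation matrices, after imposing a floor and a shift slightly larger than $z_\alpha$. Neither depends on the dimension. The procedure need not be monotone, and the non-null statistics may depend arbitrarily on the null ones. The constant $z_\alpha$ is exact. It vanishes at $\alpha=1/2$, so at the median level the robustness of the reflection bound is shared by all these procedures, up to the floor and an arbitrarily small shift.

We also construct a single valid threshold that lies below all the transferred thresholds at every data vector, up to an arbitrarily small extra shift (Theorem 4.2). For monotone procedures there is a closed form with explicit constants, which also covers equivalence tests (Theorem 4.4). Theorem 5.1 gives the transfer for simultaneous FDP bounds and determines the leading term of the shift.

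These results rest on a property of Gaussian vectors (Theorem 4.1). A centered Gaussian vector with unit variances that reaches a high level $t$ in both directions contains a near copy of an independent sample with the same range, except on an event of small probability. The closest result we know is that of Chatterjee, Dembo and Ding (2013) on level sets of Gaussian fields, which gives lower bounds on exceedance counts up to factors $e^{o(t^2)}$. A sharp shift requires accuracy $e^{o(t)}$, in arbitrarily narrow intervals, at all levels at once.

### 1.3 Setup of this paper

Section 2 describes the procedures and Section 3 the assumptions. Section 4 treats FWER and $k$-FWER control, and Section 5 treats the FDP. Section 6 is a Discussion. Appendix A shows why the conditions are needed, and Appendices B and C contain the proofs.

## 2 Existing methods as threshold rules

Write $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$. For $y\in\mathbb R^d$, let $y_{(1)}\ge\dots\ge y_{(d)}$ be its sorted entries, with $y_{(k)}=-\infty$ for $k>d$. Let $R(y,t)=|\{j:y_j>t\}|$ and $\|y\|=\max_j|y_j|$. For a number $z$, the vector $y-z$ is obtained by subtracting $z$ from every entry.

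Consider hypotheses $H_1,\dots,H_m$ with statistics $T=(T_1,\dots,T_m)$. Let $\mathcal N$ index the true hypotheses, and put
$$V(t)=R(T_{\mathcal N},t),\qquad FDP(t)=V(t)/\{R(T,t)\vee1\}.$$
A *rule* is a Borel function $\tau:\mathbb R^m\to(-\infty,\infty]$ that is invariant under permutations of its arguments. It rejects $H_j$ when $T_j>\tau(T)$. Its $k$-FWER is $\mathbb P\{V(\tau(T))\ge k\}$, and $k=1$ gives the FWER. A rule is *monotone* if it is nonincreasing in every argument.

Let $Z=(Z_1,\dots,Z_n)$ be independent standard normal variables, and let $Z^{[k]}$ be the vector that lists each of them $k$ times. In the *$k$-fold independent model*, $T_{\mathcal N}=Z^{[k]}$ and the other statistics are constants. A rule is *$k$-valid at level $\beta$* if its $k$-FWER is at most $\beta$ in this model, that is,
$$\mathbb P\{Z_{(1)}>\tau(Z^{[k]},w)\}\le\beta\qquad\text{for all }1\le n\le m/k\text{ and }w\in\mathbb R^{m-nk}.\tag{1}$$

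For $k=1$ this is the usual guarantee under independence, read conditionally on the non-null statistics. Up to the treatment of ties, the procedures of Hochberg and Hommel and plug-in Bonferroni are monotone 1-valid rules. The discarding procedure of Ellis et al. is a 1-valid rule that is not monotone. Comparing $V(t)$ with the number of statistics below $-t$, as in Hemerik (2025), corresponds to the monotone rules $\tau(y)=(-y)_{(k)}$. By symmetry these are $k$-valid at level $1/2$.

For $z\ge0$, the *shifted rule* is
$$\tau^z(y)=z+\sup\{\tau(y'):\|y'-y\|\le z\}.\tag{2}$$
This function is universally measurable, so the probabilities below are well defined. If $\tau$ is monotone, then $\tau^z(y)=z+\tau(y-z)$, which means that the original procedure is applied to $T-z$.

## 3 Hypotheses and normality assumption

We have in mind z-scores for one-sided hypotheses $H_j:\mu_j\le0$.

**Assumption 1.** The vector $T_{\mathcal N}$ is multivariate normal, with unit variances and nonpositive means.

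The correlation matrix is unknown. It may be singular and have entries of either sign. Nothing is assumed about the other statistics or their dependence on $T_{\mathcal N}$. The $k$-fold independent models satisfy Assumption 1, so $k$-validity is necessary for $k$-FWER control under this assumption.

For monotone rules a weaker assumption suffices.

**Assumption 2.** There is a centered normal vector $X$ with unit variances such that $T_{\mathcal N}\le X$ entrywise.

**Example (equivalence testing).** Let $\hat\mu_1,\dots,\hat\mu_m$ be jointly normal, with means $\mu_j$ and known standard errors $\sigma_j$. For $H_j:|\mu_j|\ge c_j$, where $c_j>0$, take $T_j=(c_j-|\hat\mu_j|)/\sigma_j$. Assumption 2 holds with $X_j=-\operatorname{sign}(\mu_j)(\hat\mu_j-\mu_j)/\sigma_j$.

## 4 Familywise error control

### 4.1 Independent samples inside a correlated vector

The *normal scores* of size $n$ are $q_{n,i}=\bar\Phi^{-1}\{i/(n+1)\}$, $1\le i\le n$. The largest is $q_n:=q_{n,1}$. A large sorted independent sample is uniformly close to these scores (Lemma B.5).

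We say that $y$ contains a *$(k,n,z)$-copy* if we can assign to every score $q_{n,i}$ a set of $k$ coordinates of $y$ within distance $z$ of it, using no coordinate twice. Define
$$\theta_k^z(y)=z+\max\{q_n: y\text{ contains a }(k,n,z)\text{-copy}\},$$
where $\max\emptyset=-\infty$. For each $n$, the existence of a copy can be checked by greedy matching of the two sorted lists.

The value $\theta^z_k(y)$ does not decrease when coordinates are appended to $y$ or when $k$ is decreased. Moreover,
$$\|x-y\|\le s\quad\Longrightarrow\quad\theta_k^{z+s}(y)\ge\theta_k^z(x)+s.\tag{3}$$

**Theorem 4.1.** *For every $\eta>0$ there is $C=C(\eta)\geq 0$ such that the following holds for every $k\geq1$ and every normal vector $X$ with unit variances, in any dimension.*

*(a) If $X$ is centered, then*
$$\mathbb P\big[\min\{X_{(k)},(-X)_{(k)}\}>\max\{\theta_k^\eta(X),C\}\big]\le\eta.$$

*(b) If the means are nonpositive, then for all $z\ge\eta$,*
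$$\mathbb P\big[X_{(k)}>\max\{\theta_k^z(X),C+z\}\big]\le\bar\Phi(z-\eta).$$

Part (b) defines a procedure, because $\theta^z_k(T)\ge\theta_k^z(T_{\mathcal N})$. For $\alpha\le1/2$ and $z=z_\alpha+\eta$, the threshold
$$\max\{\theta_k^z(T),\,C+z\}\tag{4}$$
controls the $k$-FWER at level $\alpha$ under Assumption 1. For $k=1$, it looks for the largest independent null sample that could be hidden in the data, and rejects the statistics that lie beyond it.

### 4.2 Transfer from independence

A valid rule has to allow for any independent sample that the data could contain. This gives a lower bound on every rule, at every data vector.

**Theorem 4.2.** *For all $\beta\in(0,1)$ and $\eta>0$ there is $C=C(\beta,\eta)$ with the following property. If $k\le m$ and $\tau\ge C$ is $k$-valid at level $\beta$, then*
$$\theta_k^z(y)\le\tau^{z+\eta}(y)\qquad\text{for all }y\in\mathbb R^m\text{ and }z\ge0.$$

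Theorems 4.1 and 4.2 together give the first part of the main result.

**Theorem 4.3.** *Let $\beta\in(0,1)$.*

*(a) For every $\eta>0$ there is $C=C(\beta,\eta)$ with the following property. Let $k\le m$ be arbitrary and let $\tau\ge C$ be $k$-valid at level $\beta$. Under Assumption 1,*
$$\mathbb P\{V(\tau^z(T))\ge k\}\le\bar\Phi(z-\eta)\qquad\text{for all }z\ge\eta.$$
*If $\tau$ is monotone, Assumption 2 suffices.*

*(b) Let $e_k(z,C)$ be the supremum of this error probability over all $m$, all rules $\tau\ge C$ that are $k$-valid at level $\beta$, and all distributions satisfying Assumption 1. Then $e_k(z,C)\ge\bar\Phi(z)$ for all $k$, $C$ and $z\geq0$. This remains true for monotone rules and nonnegative correlations. Consequently,*
$$\lim_{C\to\infty}e_k(z,C)=\bar\Phi(z)\qquad\text{for every }z>0.$$

If $\tau$ is $k$-valid then so is $\tau\vee C$, so the floor can be imposed on any rule. The starting level $\beta$ affects only the floor. The final level is determined by the shift, in the same way as for a single z-test.

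### 4.3 An explicit monotone rule

Write $x^+=\max(x,0)$ and define
$$Q_k(y)=\min_{i\ge k}\Big[\big\{(-y)_{(i)}^+\big\}^2+2\log(i/k)\Big].$$
For $k=1$, the term $i=1$ corresponds to the reflection bound and the term $i=m+1$ to Bonferroni. The first $i$ with $(-y)_{(i)}\le0$ corresponds to a plug-in Bonferroni correction.

For $\delta\in(0,1)$ and $Q\ge0$, let $g_\delta(Q)$ be the unique solution $t\ge4$ of
$$t^2-16\log t=Q+2\log(5/\delta).$$

**Theorem 4.4.** *(a) Let $0<\alpha\le1/2$, $z>z_\alpha$ and $\delta=\Phi(z-z_\alpha)-1/2$. Under Assumption 2, the threshold*
$$z+g_\delta\{Q_k(T-z)\}\tag{5}$$
*has $k$-FWER at most $\alpha$.*

*(b) Let $\beta\in(0,1)$ and $\vartheta=(1-\beta)/2$. Every monotone rule that is $k$-valid at level $\beta$ satisfies*
$$\bar\Phi\{\tau(y)\}\le\frac{1+\log(1/\vartheta)}{\vartheta}\;e^{-Q_k(y)/2}\qquad\text{for all }y\in\mathbb R^m.$$

Thus every monotone rule must pay a Bonferroni factor of order $e^{Q_k(y)/2}$. As $Q=Q_k(y)\to\infty$, part (b) gives $\tau(y)\ge\sqrt Q-O(\log Q/\sqrt Q)$, while $g_\delta(Q)=\sqrt Q+O(\log Q/\sqrt Q)$. Apart from the shift, the two bounds differ by a vanishing amount.

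**Example (most hypotheses false).** Suppose that all but $m^{o(1)}$ statistics are normal with unit variance and mean at least $u\sqrt{2\log m}$, where $0<u<1$. By a union bound, with probability tending to one at most $m^{o(1)}$ statistics lie below $-(1-u)\sqrt{2\log m}$. For $k=1$, the threshold (5) is then at most $(1-u+o(1))\sqrt{2\log m}$, whatever the correlations. The gain over Bonferroni grows without bound, while the shift stays fixed.

## 5 FDP control

Simultaneous FDP bounds can be expressed through thresholds $\tau_1,\dots,\tau_m$ and the event that $V(\tau_k(T))<k$ for all $k$ (Blanchard, Neuvial and Roquain, 2020). On this event, for all $t$,
$$V(t)\le\bar V(t):=R(T,t)\wedge\min\{k-1:\tau_k(T)\le t\},\tag{6}$$
where $\min\emptyset=\infty$.

Procedures that control a quantile of the FDP also fit this description. Suppose that a rule $\tau$ satisfies $\mathbb P\{FDP(\tau(T))>\gamma\}\le\beta$ in every $k$-fold independent model. Put $\tau_k(y)=\tau(y)$ if $\gamma R(y,\tau(y))<k$, and $\tau_k(y)=\infty$ otherwise. Then $\tau_k$ is $k$-valid at level $\beta$.

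Correlation can act differently at different ranks, so a constant shift no longer suffices.

**Theorem 5.1.** *Let $\beta\in(0,1)$.*

*(a) There is $C=C(\beta)$ with the following property. Let $m\ge3$ and $\alpha\in(0,1)$. For each $k\le m$, let $\tau_k\ge C$ be $k$-valid at level $\beta$. Put*
$$z=\sqrt{\log\log m+2\log(4/\alpha)}+9.$$
*Under Assumption 1,*
$$\mathbb P\{V(\tau_k^z(T))<k\text{ for all }k\}\ge1-\alpha.$$
*If the rules are monotone, Assumption 2 suffices.*

*(b) Let $C$ and $0<\lambda<1$ be given. There are monotone rules $\tau_k\ge C$ such that*
$$\mathbb P\{V(\tau_k(T))<k\text{ for all }k\}\ge1-\beta$$
*in the $r$-fold independent model, for all $r$ and $m$, and for which the following holds. Along a sequence of distributions satisfying Assumption 1, with $m\to\infty$ and $z=\lambda\sqrt{\log\log m}$,*
$$\mathbb P\{V(\tau^z_k(T))<k\text{ for all }k\}\to0.$$

To control the FDP, compute (6) from the shifted thresholds in (a) and choose any $t$ with $\bar V(t)\le\gamma R(T,t)$. Then $\mathbb P\{FDP(t)>\gamma\}\le\alpha$, even when $t$ and $\gamma$ are chosen from the data. Independence between the null and non-null statistics is not needed.

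When many rejections are anticipated, the constant shift of Theorem 4.3 can be used instead. Fix $k$ and $\gamma>0$ in advance, and report the rejections of a $k$-FWER procedure only if there are at least $(k-1)/\gamma$ of them.

## 6 Discussion

For jointly normal statistics and high thresholds, designing a permutation-invariant FWER procedure under unknown correlation reduces to designing one under independence. A correlated null vector may leave the lower tail empty, and the shift pays for that. Within the range that it covers on both sides of zero, it cannot be much sparser than an independent sample.

The results are uniform in $m$, but the constants are not tuned for applications. The floor in Theorem 4.3 is large, and $g_\delta$ always exceeds 5, so (5) improves on Bonferroni only for very large $m$. Sharpness refers to the worst case over rules. A particular rule may need a smaller shift, and Bonferroni needs none. We also assume known variances. Smaller constants and a version for t-statistics remain open.

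## A Examples where a condition of Theorem 4.3 is dropped

Fix $\beta\in(0,1)$, a floor $C$ and a shift $z$. In each of the failing distributions below, all hypotheses are true.

**Example (joint symmetry and normal margins).** Let $T_j=S|Z_j|$, where $S$ is an independent fair sign. The margins are standard normal and $T\overset d=-T$. Take the rule $\tau_1$ of Lemma B.6. When $S=1$, the threshold $\tau_1^z(T)$ is bounded by a constant, while $\max_jT_j\to\infty$ as $m\to\infty$. The limiting FWER is therefore at least $1/2$, however large the shift.

**Example (no permutation invariance).** Index the hypotheses by $v\in\{\pm d^{-1/2}\}^d$. Choose $K\geq1$ such that $ex\Phi(z)^x\le\beta$ for all $x\ge K$, and put $t_d=C\vee\bar\Phi^{-1}\{\beta/(Kd)\}$. Let $\tau(y)=t_d$ if $y$ is within distance $z$ of a vector of the form $(\langle v,w\rangle)_v$, and let $\tau(y)=\infty$ otherwise.

With $n<Kd$ independent nulls, the FWER is at most $\beta$ by Bonferroni. With $n\ge Kd$, the Sauer–Shelah lemma allows at most $(en/d)^d$ patterns $(\mathbb 1\{\langle v,w\rangle>0\})_{v\in\mathcal N}$. Each pattern is compatible with the null data with probability at most $\Phi(z)^n$, so the FWER is again at most $\beta$.

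Now let $T_v=\langle v,W\rangle$ with $W$ standard normal. Then $\tau^z(T)=t_d+z=O(\sqrt{\log d})$, whereas $\max_vT_v$ is of order $\sqrt d$. The FWER tends to one.

**Example ($k$-FWER control under independence only).** Choose $q$ with $\Phi(q)^k=\beta$. Let $\tau(y)=C$ if $\min_jy_j\ge-q$, and $\tau(y)=\infty$ otherwise. This rule has $k$-FWER at most $\beta$ for independent standard normal nulls. For $T=Z^{[k]}$ and $k\to\infty$, the $k$-FWER of $\tau^z$ tends to $1-\Phi(C+z)^n$, which is near one for large $n$.

## B Inequalities for normal vectors

We use the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978). It states that if a Borel set has standard normal measure at least $\Phi(c)$, then its Minkowski sum with the closed Euclidean ball of radius $s$ has measure at least $\Phi(c+s)$.

**Lemma B.1.** *(a) Let $X$ be normal with unit variances, and let $A$ be a Borel set with $\mathbb P(X\in A)\ge\Phi(c)$. For $s\ge0$, with probability at least $\Phi(c+s)$ there is $x\in A$ with $\|X-x\|\le s$.*

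*(b) Let $(X,Y)$ be normal with unit variances and $(X,Y)\overset d=(Y,X)$. For all $k$, $b\in\mathbb R$ and $a\ge0$,*
$$\mathbb P\{R(X,b+2a)>R(Y,b)\}\le\bar\Phi(a),\qquad\mathbb P\{X_{(k)}>Y_{(k)}+2a\}\le\bar\Phi(a).$$

*Proof.* Write $X=\mu+MW$ with $W$ standard normal. The rows of $M$ are unit vectors, so $\|Mw\|\le\|w\|_2$, and (a) follows from isoperimetry. For (b), apply (a) with $s=a$ to the sets $\{(x,y):R(x,b+a)\le R(y,b+a)\}$ and $\{(x,y):x_{(k)}\le y_{(k)}\}$. Both have probability at least $1/2$. ∎

The next lemma bounds a ratio of exceedance counts. For nonnegative correlations, such a bound follows from positive regression dependence as in Benjamini and Yekutieli (2001). To handle negative correlations we use the Caro–Wei bound (see Alon and Spencer, 2016): every finite graph has an independent set of size at least $\sum_v1/(1+\deg v)$.

**Lemma B.2.** *Let $X$ be normal with unit variances and nonpositive means, and write $N(t)=R(X,t)$. For $x<y<t$,*
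$$\mathbb E\frac{N(t)}{N(x)\vee1}\le\frac{t-x}{y-x}\,e^{-(t^2-y^2)/2}.\tag{7}$$
*In particular, for $x\ge0$ and $h>0$,*
$$\mathbb P\{N(x+h)>N(x)/2\}\le4e^{-hx/2}.\tag{8}$$

*Proof.* Let $\mu$ and $\Sigma$ be the mean and covariance, and let $\Sigma_j$ be the $j$-th column of $\Sigma$. Put $d=t-y$ and $\kappa=(y-x)/d$. The Gaussian change of measure gives, for $f\ge0$,
$$\mathbb Ef(X)=\mathbb E\big[f(X+d\Sigma_j)\,e^{-d(X_j-\mu_j)-d^2/2}\big].$$
Apply this to $f(X)=\mathbb 1\{X_j>t\}/(N(x)\vee1)$. After the translation, the indicator becomes that of $j\in S:=\{i:X_i>y\}$. For $j\in S$, the exponential factor is at most $e^{-dy-d^2/2}=e^{-(t^2-y^2)/2}$. Also,
$$R(X+d\Sigma_j,x)\ge D_j:=|\{i\in S:\Sigma_{ij}\ge-\kappa\}|.$$
Summing over $j$ gives
$$\mathbb E\frac{N(t)}{N(x)\vee1}\le e^{-(t^2-y^2)/2}\;\mathbb E\sum_{j\in S}\frac1{D_j}.$$

Join distinct $i,j\in S$ by an edge when $\Sigma_{ij}\ge-\kappa$, so that $D_j=1+\deg j$. Summing the entries of $\Sigma$ over an independent set of size $r$ gives $0\le r-r(r-1)\kappa$. Hence $r\le1+1/\kappa=(t-x)/(y-x)$, and (7) follows from the Caro–Wei bound.

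For (8), take $t=x+h$ and $y=x+h/2$ and use Markov's inequality. ∎

**Lemma B.3.** *In the setting of Lemma B.2, let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$N(t)\le5\delta^{-1}t^8e^{-(t^2-x^2)/2}N(x)\qquad\text{for all }t\ge2\text{ and }0\le x\le t.\tag{9}$$

*Proof.* For $t\ge1$ and $0\le x\le t$ we have
$$\mathbb E\frac{N(t)}{N(x)\vee1}\le e\,t^2e^{-(t^2-x^2)/2}.$$
If $t-x>1/t$, this follows from (7) with $y=x+1/t$. Otherwise the right side is at least one.

For integers $a\ge0$ put $N_a=N(\sqrt{2a})$. By Markov's inequality, the bounds
$$N_a\le9\delta^{-1}a^4e^{b-a}N_b\qquad\text{for all integers }0\le b<a$$
fail with total probability at most $\sum_{a\ge1}2e\delta/(9a^2)<\delta$.

Suppose they hold. Given $t$ and $x$, put $a=\lfloor t^2/2\rfloor$ and $b=\lceil x^2/2\rceil$. Then $N(t)\le N_a$, $N_b\le N(x)$ and $a-b\ge(t^2-x^2)/2-2$. If $b<a$, then (9) follows because $9e^2/16<5$. If $b\ge a$, the factor multiplying $N(x)$ in (9) exceeds one, so (9) holds as well. ∎

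We now pass from tail counts to counts in narrow intervals. The difficult intervals are those near zero, where (8) says nothing. We place them in a tail by conditioning on most of the noise. Splitting a Gaussian field into independent copies is a standard device, used for example by Chatterjee et al. (2013).

**Lemma B.4.** *For all $h\in(0,1]$ and $U\ge0$ there is $C_0$ with the following property. Let $C\ge C_0$ and let $X$ be centered normal with unit variances. With probability at least $1-C^{-2}$, for all $t\ge C$ and all $x\in h\mathbb Z\cap[-U,t]$,*
$$|\{j:x<X_j\le x+h\}|\ge R(X,t)\,e^{(t^2-x^2)/2-ht}.\tag{10}$$

*Proof.* Write $N(t)=R(X,t)$ and put
$$a=C^{1/5},\qquad s=\frac h{2(a+2)},\qquad B=5a+\frac{2a+1}s.$$
Then $B^2=O(C^{4/5})$ for fixed $h$. We take $C$ large enough that $a>U$ and $2\le B\le C$.

*Step 1: an interval near zero.* Fix $x$ with $|x|<a$ and put $c=x+h/2$. We show that
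$$|\{j:x<X_j\le x+h\}|\ge N(B)/4\tag{11}$$
except with probability $6\bar\Phi(a)+4e^{-a/2}$.

Represent $X=\nu+sX''$, where $\nu=\sqrt{1-s^2}\,X'$ and $X',X''$ are independent copies of $X$. Define
$$S=\{j:X_j''>B-2a\},\qquad J_-=\{j:|\nu_j|\le a,\ \nu_j\le c\},\qquad J_+=\{j:|\nu_j|\le a,\ \nu_j>c\}.$$
We use three facts.

1. The pair $(X,X'')$ is exchangeable. By Lemma B.1(b), $|S|\ge N(B)$ except with probability $\bar\Phi(a)$.
2. Given $X''$, each index lies outside $J_-\cup J_+$ with probability at most $2\bar\Phi(a)$. By Markov's inequality, at least half of $S$ lies in $J_-\cup J_+$, except with probability $4\bar\Phi(a)$.
3. Given $X'$, apply Lemma B.1(b) to $(X''_{J_+},-X''_{J_+})$. Except with probability $\bar\Phi(a)$, at least $|S\cap J_+|$ indices in $J_+$ have $-X_j''>B-4a$.

Put $Y_j=(X_j-c)/s$ for $j\in J_-$ and $Y_j=(c-X_j)/s$ for $j\in J_+$. Given $X'$, the vector $Y$ is normal with unit variances and means in $[-(2a+1)/s,\,0]$. By the choice of $B$, the three facts imply $R(Y,a)\ge N(B)/2$.

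Apply (8) to $Y$, conditionally on $X'$. Except with probability $4e^{-a/2}$, at least half of the indices with $Y_j>a$ have $Y_j\le a+1$. Each of these satisfies $|X_j-c|\le s(a+1)<h/2$. This proves (11).

*Step 2: all intervals.* Require (11) for all $x\in h\mathbb Z$ with $|x|<a$, and require $N(x+h)\le N(x)/2$ for all $x\in h\mathbb Z$ with $x\ge a$. By Step 1 and (8), the failure probability is at most
$$(2a/h+1)\{6\bar\Phi(a)+4e^{-a/2}\}+\frac{4e^{-ha/2}}{1-e^{-h^2/2}},$$
which is below $C^{-2}/2$ for large $C$. Require also (9) with $\delta=C^{-2}/2$. For $t\ge C$ this gives
$$N(x)\ge N(t)\,e^{(t^2-x^2)/2}/(10t^{10}),\qquad0\le x\le t.$$

For $a\le x\le t$, the left side of (10) is at least $N(x)/2$. For $|x|<a$ it is at least $N(B)/4$. In both cases (10) follows, because $40t^{10}e^{B^2/2}\le e^{ht}$ for all $t\ge C$ when $C$ is large. ∎

The last two lemmas concern independent samples. The first is standard, and we include its proof for completeness.

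**Lemma B.5.** *As $n\to\infty$, $\max_i|Z_{(i)}-q_{n,i}|\to0$ in probability.*

*Proof.* The variables $\bar\Phi(Z_{(i)})$ are jointly distributed as $S_i/S_{n+1}$, where the $S_i$ are partial sums of independent standard exponentials. Fix $\delta,\eta>0$. By the strong law there is $K>1$ such that, for every $n$, with probability at least $1-\delta$,
$$K^{-1}\le\bar\Phi(Z_{(i)})/\bar\Phi(q_{n,i})\le K\qquad\text{for all }i.$$
The derivative of $-\log\bar\Phi$ at $x$ exceeds $x$. On this event, therefore, $|Z_{(i)}-q_{n,i}|\le\eta$ whenever $q_{n,i}\ge A:=\eta+\eta^{-1}\log K$. Scores below $-A$ are handled by symmetry, and scores in $[-A,A]$ by the Glivenko–Cantelli theorem. ∎

**Lemma B.6.** *Given $\beta\in(0,1)$, $\eta>0$ and $C$, there is $D\ge C$ such that the monotone rules*
$$\tau_k(y)=\max\{D,\ \eta+(-y)_{(k)}\}$$
*satisfy $\mathbb P\{V(\tau_k(T))\ge k\text{ for some }k\}\le\beta$ in the $r$-fold independent model, for all $r$ and $m$. Their shifted versions are*
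$$\tau_k^z(y)=\max\{D+z,\ \eta+2z+(-y)_{(k)}\}.\tag{12}$$

*Proof.* An error at rank $k$ implies both $Z_{(1)}>D$ and $Z_{(i)}>\eta+(-Z)_{(i)}$ for $i=\lceil k/r\rceil$. By Lemma B.5, applied to $Z$ and $-Z$, there is $n_0$ such that for $n\ge n_0$ the latter occurs for some $i$ with probability at most $\beta$. For smaller $n$ it suffices to choose $D\ge C$ with $n_0\bar\Phi(D)\le\beta$. Formula (12) follows from monotonicity. ∎

## C Proofs of results

### C.1 Proof of Theorem 4.1

We may assume $\eta\le1$. Put $h=\eta/12$ and $\delta=\Phi(\eta/2)-1/2\le\eta$. Write $X=\mu+\varepsilon$ with $\varepsilon$ centered, and let $X^*=\mu-\varepsilon$ be the reflection of $X$ about its mean.

*Overview.* Step 1 groups the coordinates by their means and defines an event $F$ of high probability. Steps 2 and 3 construct a copy of the normal scores on $F$. Step 4 uses the reflection argument of Hemerik (2025) to obtain a statement with probability near $1/2$, and raises this probability by isoperimetry.

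*Step 1: the event $F$.* For integers $l\ge0$ define
$$G_l=\{j:-(l+1)h<\mu_j\le-lh\},\qquad k_l=\Big\lceil\frac k{4(l+1)^2}\Big\rceil.$$
Since $\sum_l1/\{4(l+1)^2\}<1/2$, any set of at least $k/2$ indices has at least $k_l$ members in $G_l$ for some $l$.

Choose $l_0\ge1$ with $\sum_{l\ge l_0}\bar\Phi(lh/4)\le\delta/2$. Put $U=l_0h$ and $G=\bigcup_{l<l_0}G_l$. Let $F$ be the event that both of the following hold.

* For every $l$, the conclusion of Lemma B.4 holds for $\varepsilon_{G_l}$ and for $-\varepsilon_{G_l}$, with $C+lh/2$ in place of $C$.
* For every $l\ge l_0$, we have $(\varepsilon_{G_l})_{(k_l)}\le(-\varepsilon_{G_l})_{(k_l)}+lh/2$.

By Lemmas B.4 and B.1(b),
$$\mathbb P(F^c)\le2\sum_{l\geq0}(C+lh/2)^{-2}+\delta/2\le\delta$$
for large $C$. Here and below, how large $C$ must be depends only on $\eta$.

We claim that on $F$, for every $t\ge C$, we have $\theta_k^{\eta/2}(X)\ge t$ in each of two cases:

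(i) $R(X_{G^c},t)\ge k/2$;

(ii) $R(X_G,t)\ge k/2$ and $R(X^*_G,t)\ge k/2$.

*Step 2: counts in intervals.* Call $G_l$ *high* if at least $k_l$ of its members have $\varepsilon_j>t+lh$. Call it *low* if at least $k_l$ of its members have $-\varepsilon_j>t+lh/2$. In case (i), some group with $l\ge l_0$ is high, and on $F$ it is also low. In case (ii), there are a high group and a low group, both with index below $l_0$. In either case we have a high group $G_l$ and a low group $G_{l'}$ such that $u=lh$ and $u'=l'h$ satisfy $u'\le u+U$.

Fix $x\in h\mathbb Z$ with $|x|\le t-2h$, and write
$$I_x=(x-2h,\,x+h],\qquad E_x=e^{(t^2-x^2)/2-ht}.$$

Suppose first that $x+u\ge-U$. Apply (10) to $\varepsilon_{G_l}$ with $(t+u,\,x+u)$ in place of $(t,x)$. The indices counted have $X_j\in(x-h,x+h]\subset I_x$. Their number is at least
$$k_lE_xe^{u(t-x-h)}\ge k_le^{hu}E_x.$$

Otherwise $x':=-x-u'$ lies in $(0,|x|]$. Apply (10) to $-\varepsilon_{G_{l'}}$ with $(t+u'/2,\,x')$ in place of $(t,x)$. The indices counted have $X_j\in(x-2h,x)\subset I_x$. Their number is at least
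$$k_{l'}E_xe^{u'(t-h)/2}\ge k_{l'}e^{hu'}E_x,$$
where we used $t\ge3h$.

With $c_h=\inf_{l\ge0}e^{lh^2}/\{4(l+1)^2\}>0$, we conclude that
$$|\{j:X_j\in I_x\}|\ge c_h\,k\,E_x.\tag{13}$$

*Step 3: matching.* Let $n$ be the largest integer with $q_n\le t-5h$. Since $q_n\to\infty$ and $q_{n+1}-q_n\to0$, we have $q_n\ge t-6h$ for large $C$. By the standard lower bound on the normal tail, for large $C$ also
$$n+1\le1/\bar\Phi(t-5h)\le e^{t^2/2-4ht}.$$

The intervals $I_x$ with $x\in3h\mathbb Z$ partition the line. If $I_x$ contains a score of size $n$, then $|x|\le t-3h$, so (13) applies. Every score in $I_x$ has absolute value at least $r=(|x|-2h)^+$, and $r^2\ge x^2-4ht$. The number of scores in $I_x$ is therefore at most
$$2(n+1)\bar\Phi(r)\le(n+1)e^{-r^2/2}\le e^{-ht}E_x\le c_hE_x$$
for large $C$. By (13), each score can be given $k$ coordinates of its own from its interval. Thus $X$ contains a $(k,n,3h)$-copy, which is also a $(k,n,6h)$-copy. Hence $\theta_k^{\eta/2}(X)\ge6h+q_n\ge t$, as claimed.

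*Step 4: conclusion.* If $X$ is centered, then $G$ contains all indices and $X^*=-X$. Case (ii) then holds for every $t<\min\{X_{(k)},(-X)_{(k)}\}$, which proves (a).

For (b), put $k'=\lceil k/2\rceil$. Since $(X,X^*)$ is exchangeable, the event $(X_G)_{(k')}\le(X_G^*)_{(k')}$ has probability at least $1/2$. On this event, (i) or (ii) holds for every $t<X_{(k)}$. Consequently the set
$$A=\big\{x:x_{(k)}\le\max\{\theta_k^{\eta/2}(x),C\}\big\}$$
satisfies $\mathbb P(X\in A)\ge1/2-\delta=\Phi(-\eta/2)$.

Apply Lemma B.1(a) with $s=z-\eta/2$. With probability at least $\Phi(z-\eta)$ there is $x\in A$ with $\|X-x\|\le s$. Then, by (3),
$$X_{(k)}\le x_{(k)}+s\le\max\{\theta_k^z(X),C+z\}.\qquad∎$$

### C.2 Proof of Theorem 4.2

By Lemma B.5, choose $n_0$ such that for $n\ge n_0$ the event $\max_i|Z_{(i)}-q_{n,i}|\le\eta$ has probability greater than $\beta$. Put $C=q_{n_0}$. Suppose $y$ contains a $(k,n,z)$-copy. We must show that $\tau^{z+\eta}(y)\ge z+q_n$. For $n<n_0$ this follows from $\tau\ge C$.

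For $n\ge n_0$, let $w$ consist of the coordinates of $y$ outside the copy. By (1), the event $Z_{(1)}\le\tau(Z^{[k]},w)$ has probability at least $1-\beta$. Some realization of $Z$ therefore lies in both events. Construct $y'$ from $y$ by replacing the $k$ coordinates assigned to $q_{n,i}$ with $Z_{(i)}$, for each $i$. Then $\|y'-y\|\le z+\eta$, and $y'$ is a permutation of $(Z^{[k]},w)$. Hence $\tau(y')\ge Z_{(1)}\ge q_n-\eta$, and (2) gives the result. ∎

### C.3 Proof of Theorem 4.3

(a) Let $C$ be the larger of the constants in Theorems 4.1 and 4.2, both taken with $\eta/2$. Put $z'=z-\eta/2$. By Theorem 4.2 and $\tau\ge C$,
$$\tau^z(T)\ge\max\{\theta_k^{z'}(T),C+z'\}\ge\max\{\theta_k^{z'}(T_{\mathcal N}),C+z'\}.$$
An error means that $(T_{\mathcal N})_{(k)}>\tau^z(T)$. By Theorem 4.1(b), this has probability at most $\bar\Phi(z'-\eta/2)=\bar\Phi(z-\eta)$.

If $\tau$ is monotone and Assumption 2 holds, replacing $T_{\mathcal N}$ by $X$ can only enlarge the error event. The modified statistics satisfy Assumption 1.

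(b) Take $\tau_k$ from Lemma B.6. Let all hypotheses be true, and let $T$ list each of the variables $\sqrt\rho\,W+\sqrt{1-\rho}\,Z_i$, $i\le n$, exactly $k$ times. Here $0<\rho<1$ and $W$ is an independent standard normal variable. As $n\to\infty$, Lemma B.5 gives $T_{(k)}\to\infty$ and $T_{(k)}-(-T)_{(k)}\to2\sqrt\rho\,W$ in probability. By (12), the $k$-FWER tends to $\bar\Phi\{(z+\eta/2)/\sqrt\rho\}$. Letting $\rho\uparrow1$ and $\eta\downarrow0$ gives $e_k(z,C)\ge\bar\Phi(z)$. The limit follows from this and (a). ∎

### C.4 Proof of Theorem 4.4

(a) Let $X$ be as in Assumption 2, and suppose that (9) holds for $-X$. Fix $i\ge k$, and put
$$x=(-X)_{(i)}^+,\qquad t=g_\delta\{x^2+2\log(i/k)\}.$$
Then $t\ge\max(x,4)$, and the factor in (9) equals $k/i$. Since $R(-X,x)<i$, we obtain $R(-X,t)<k$, that is, $(-X)_{(k)}\le t$. Minimizing over $i$ gives $(-X)_{(k)}\le g_\delta\{Q_k(X)\}$.

By symmetry, $X_{(k)}\le(-X)_{(k)}$ with probability at least $1/2$. The set $A=\{y:y_{(k)}\le g_\delta(Q_k(y))\}$ therefore satisfies
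$$\mathbb P(X\in A)\ge1/2-\delta=\Phi(z_\alpha-z).$$
By Lemma B.1(a), with probability at least $1-\alpha$ there is $y\in A$ with $T_{\mathcal N}-z\le X-z\le y$. The function $Q_k$ does not decrease when coordinates are lowered or appended. Hence
$$(T_{\mathcal N})_{(k)}-z\le y_{(k)}\le g_\delta\{Q_k(y)\}\le g_\delta\{Q_k(T-z)\}.$$

(b) Write $Q=Q_k(y)$ and $n=\lfloor\vartheta e^{Q/2}\rfloor$. If $n=0$, the stated bound exceeds one, so assume $n\ge1$. For $1\le l\le n$, the definition of $Q$ gives
$$(-y)_{(kl)}^+\ge\sqrt{Q-2\log l}>0.$$
Thus $kn\le m$, and the $kl$-th smallest entry $v_l$ of $y$ satisfies $\Phi(v_l)\le le^{-Q/2}\le\vartheta l/n$.

By the identity of Simes (1986), with probability $1-\vartheta$ the $l$-th smallest of $n$ independent uniform variables exceeds $\vartheta l/n$ for every $l$. Apply this to $\Phi(Z_1),\dots,\Phi(Z_n)$. On that event, replacing the $kn$ smallest entries of $y$ by the entries of $Z^{[k]}$, in increasing order, lowers no entry. If $w$ denotes the remaining entries, monotonicity and permutation invariance give $\tau(Z^{[k]},w)\le\tau(y)$.

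By (1), $\mathbb P\{Z_{(1)}>\tau(y)\}\le\beta+\vartheta=1-\vartheta$. Hence $\vartheta\le\Phi(\tau(y))^n\le e^{-n\bar\Phi(\tau(y))}$, and
$$\vartheta e^{Q/2}\,\bar\Phi(\tau(y))\le(n+1)\bar\Phi(\tau(y))\le1+\log(1/\vartheta).\qquad∎$$

### C.5 Proof of Theorem 5.1

(a) Let $C$ be the larger of the constants in Theorems 4.1 and 4.2 for $\eta=1$. Put $X=T_{\mathcal N}$, and for $k\le|\mathcal N|$ let $M_k$ be the smallest median of $X_{(k)}$. A union bound gives $M_k\le\sqrt{2\log m}$. Partition the ranks into the classes
$$K_0=\{k:M_k\le0\},\qquad K_l=\{k:l-1<M_k\le l\},\quad l\ge1.$$
At most $2+\sqrt{2\log m}\le4\sqrt{\log m}$ classes are nonempty. For each of these, define
$$A_l=\big\{x:x_{(k)}\le5+\max\{\theta_k^3(x),C+3\}\text{ for all }k\in K_l\big\}.$$

We claim that $\mathbb P(X\in A_l)\ge1/2$. Let $k_1$ and $k_2$ be the smallest and largest members of $K_l$. For $l=0$, the claim follows from $\mathbb P(X_{(k_1)}\le0)\ge1/2$. For $l\ge1$, Lemma B.1(a) and Theorem 4.1(b) show that each of the events
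$$X_{(k_1)}\le l+2,\qquad X_{(k_2)}\ge l-3,\qquad X_{(k_2)}\le\max\{\theta_{k_2}^3(X),C+3\}$$
fails with probability at most $\bar\Phi(2)<1/6$. Together they imply $X\in A_l$, because $\theta_k^3\ge\theta^3_{k_2}$ for $k\le k_2$.

Put $s=z-9$, so that $\bar\Phi(s)\le\alpha/(4\sqrt{\log m})$. By Lemma B.1(a) and a union bound, with probability at least $1-\alpha$ each $A_l$ contains a point within distance $s$ of $X$. On this event, (3) and Theorem 4.2 give, for all $k$,
$$X_{(k)}\le\max\{\theta_k^{s+8}(X),\,C+s+8\}\le\tau_k^{s+9}(T).$$
This is the assertion. The statement for monotone rules follows as in Section C.3.

(b) Take the rules of Lemma B.6 with $\eta=1$. Fix $\rho\in(\lambda^2,1)$ and put $\sigma=\sqrt{1-\rho}$. For a large integer $L$ and $\ell=L+1,\dots,2L$, define
$$\Delta=\log L,\qquad b=\lceil e^{5L\Delta^2}\rceil,\qquad n_\ell=\lfloor e^{\ell^2\Delta^2/2}\rfloor,\qquad r_\ell=b^{2L-\ell}.$$
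Let all hypotheses be true. Layer $\ell$ consists of the statistics $\sqrt\rho\,W_\ell+\sigma Z_{\ell i}$, $i\le n_\ell$, each listed $r_\ell$ times. All $W_\ell$ and $Z_{\ell i}$ are independent standard normal variables. Then $\log m=O(L^2\log^2L)$, so $z\le(\lambda+o(1))\sqrt{2\log L}$.

As $L\to\infty$, the following hold with probability tending to one.

1. For every $\ell$, both $\max_iZ_{\ell i}$ and $\max_i(-Z_{\ell i})$ are within 1 of $\ell\Delta$.
2. We have $\max_\ell W_\ell\ge(1-o(1))\sqrt{2\log L}$ and $\max_\ell|W_\ell|\le\sigma\Delta/2$.
3. For every $\ell$, we have $\sum_{\ell'>\ell}r_{\ell'}\,|\{i:Z_{\ell'i}<-(\ell-1)\Delta\}|<r_\ell$.

The first two follow from normal tail bounds. For the third, the expectation of the sum divided by $r_\ell$ is at most
$$\sum_{\ell'>\ell}b^{-(\ell'-\ell)}e^{\Delta^2\{\ell'^2-(\ell-1)^2\}/2}\le\sum_{d\ge1}e^{-dL\Delta^2}=o(1/L),$$
since $\ell'^2-(\ell-1)^2\le8L(\ell'-\ell)$. Markov's inequality and a union bound then apply.

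On these events, let $\ell$ maximize $W_\ell$, and put $k=r_\ell$ and $v=\sqrt\rho\,W_\ell-\sigma(\ell\Delta+1)$. By property 1, no statistic in layer $\ell$ lies below $v$. By property 2, a statistic below $v$ in another layer $\ell'$ must have $Z_{\ell'i}<-(\ell-1)\Delta-1$. Property 1 excludes this for $\ell'<\ell$, and property 3 allows fewer than $k$ such statistics in the layers $\ell'>\ell$ together. Hence $(-T)_{(k)}\le-v$.

The largest value in layer $\ell$ is listed $k$ times, so $T_{(k)}\ge\sqrt\rho\,W_\ell+\sigma(\ell\Delta-1)$. For large $L$ it follows that $T_{(k)}>D+z$ and
$$T_{(k)}-(-T)_{(k)}\ge2\sqrt\rho\,W_\ell-2>1+2z.$$
By (12), $V(\tau_k^z(T))\ge k$. ∎
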